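# Polynomial Lyapunov Certificates Valid for Every Sampling Distribution: Existence and Exponential Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous temporal-difference (TD) learning and Q-learning are modeled by the ordinary differential equation (ODE) $\dot x=D(F(x)-x)$, where $F$ is a $\gamma$-contraction in the $\infty$-norm and the diagonal matrix $D$ holds the sampling frequencies. The known general polynomial Lyapunov functions for this ODE depend on $D$. We ask whether one polynomial can serve every $D$. For affine $F$, which includes policy evaluation, the answer is always yes. We construct a positive definite form on which Gauss–Seidel iteration is exact coordinate descent, with no symmetry or reversibility assumption. An exponential degree is unavoidable. For almost every Markov chain on $n$ states and every discount factor, the degree must be at least $2^{n-1}$, while $2^n$ suffices when the discount is small. The worst-case degree is $(2/(1-\gamma))^{\Theta(n)}$. For control, the answer is always no: with two or more actions, only constant polynomials work for the max, log-sum-exp, mellowmax, and Boltzmann operators.

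## 1 Introduction

Tabular reinforcement learning algorithms update one coordinate at a time, at frequencies that the learner often neither knows nor controls. The ODE method [4] relates their convergence to the stability of

$$\dot x_t=D\,(F(x_t)-x_t),\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_i>0. \tag{1}$$

Suppose that $F$ is a $\gamma$-contraction in the $\infty$-norm with fixed point $x^*$. Then $\|x-x^*\|_\infty$ is a Lyapunov function for every $D$, but it is not differentiable. Lee and Na [12] replaced it by the polynomial $\sum_i (x_i-x_i^*)^{2p}/d_i$, which works once $2p>\lceil \ln n/\ln(1/\gamma)\rceil$.

This polynomial depends on $D$. Dropping the weights only moves the dependence into the degree, which must then grow with $\max_i d_i/\min_i d_i$. We therefore ask whether a certificate can be both polynomial and independent of $D$. Such a function must be nonincreasing under each coordinate update separately, so it is an objective that asynchronous iteration descends in every order.

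Our results are the following.

1. **Existence for every affine contraction.** There is a strict homogeneous certificate of degree $\Lambda^n$, where $\Lambda=O\big(\frac1{1-\gamma}\ln\frac2{1-\gamma}\big)$. For small $\gamma$, degree $2^n$ suffices (Theorems 1 and 2).

2. **An exponential lower bound for almost every chain.** Reversible chains have quadratic certificates. If every triangle of a positive chain is irreversible, the degree is at least $2^{n-1}$ for every $\gamma$ (Theorem 3).

3. **The worst-case order.** The logarithm of the worst-case degree is $\Theta\big(n\ln\frac2{1-\gamma}\big)$, uniformly in $n\ge3$ and $\gamma$ (Theorem 4).

4. **Nonexistence for control.** With at least two actions, no nonconstant polynomial certificate exists for any of the four operators studied in [12] (Theorem 5).

### 1.1 Related work

**Certificates for asynchronous updates:** The $\infty$-norm underlies the classical theory of asynchronous iteration [6, 15]. Recent work [17] shows that expected tabular TD updates also descend the stationary-weighted absolute Bellman error. Both functions are independent of $D$, and both are piecewise linear. TD learning is not a gradient method in general [2], although it descends a quadratic for reversible chains [14]. To our knowledge, neither the existence of a $D$-independent polynomial for general chains nor its degree has been studied.

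**Degrees of Lyapunov functions:** Uniformly exponentially stable switched linear systems have common polynomial Lyapunov functions, but there is no uniform degree bound [1, 13]. Switching methods are applied to Q-learning in [11]. These converse theorems do not cover our question, because each single-coordinate mode fixes a hyperplane pointwise and the family has no uniform decay rate. Exponential degree bounds for regional certificates of nonlinear polynomial vector fields appear in [18]. Our lower bound concerns linear fields with arbitrarily small contraction factor.

**Potentials and proof techniques:** A strict certificate is a best-response potential [16] for the game in which player $i$ solves the $i$th equation. Ewerhart [10] gives local necessary conditions for the related smooth ordinal potentials. Our divisibility conditions resemble those defining quasi-invariants [5] and test functions for oblique reflection [9]. We solve them with a particle system whose consistency follows from the exchange argument for abelian models such as chip-firing [3, 7, 8].

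## 2 Preliminaries

### 2.1 Markov decision process

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, expected reward $R$, and discount factor $\gamma\in(0,1)$. Its Bellman operator is

$$F(Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,h(Q(s',\cdot)). \tag{2}$$

As in [12], $h(y)$ is one of

$$\max_a y_a,\qquad \lambda\ln\sum_a e^{y_a/\lambda},\qquad \lambda\ln\Big(\frac1{|\mathcal A|}\sum_a e^{y_a/\lambda}\Big),\qquad \frac{\sum_a y_ae^{y_a/\lambda}}{\sum_a e^{y_a/\lambda}},$$

with $\lambda>0$. These are the max, log-sum-exp, mellowmax, and Boltzmann operators. Each differs from $\max_a y_a$ by at most $\lambda\ln|\mathcal A|$ [12]. With a single action, (2) becomes the policy evaluation operator $F(x)=R+\gamma Px$, and (1) is the ODE of tabular TD learning.

### 2.2 Definitions

Write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, $[n]=\{1,\dots,n\}$, and $\partial_i=\partial/\partial x_i$. A *form* is a real homogeneous polynomial. The *residual* is $r(x)=x-F(x)$.

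**Definition 1 (Sampling-free certificate).** A $C^1$ function $V$ is a *sampling-free certificate*, or simply a *certificate*, if $\nabla V(x)^\top D(F(x)-x)\le0$ for all $x$ and all positive diagonal $D$. Equivalently,

$$r_i(x)\,\partial_iV(x)\ge0\qquad\text{for all }x\text{ and }i. \tag{3}$$

It is *strict* if the inequality in (3) is strict whenever $r_i(x)\neq0$.

For an affine contraction we move the fixed point to the origin, so that $F(x)=Ax$ and $r=(I-A)x$ with $\|A\|\le\gamma$. Let $\mu(A)$ be the least degree of a nonconstant polynomial certificate. Theorem 1 shows that it is finite. For nonempty $T\subseteq[n]$, let $A_T$ be the principal submatrix on $T$, and regard $\mathbb R^T$ as a coordinate subspace of $\mathbb R^n$.

**Lemma 1 (Basic properties).** *Let $\|A\|<1$, and let $V$ be a polynomial certificate.*

1. *$V\ge V(0)$, and $\partial_iV=0$ on $\{r_i=0\}$.*
2. *If $W$ is $C^\infty$ and satisfies (3) near the origin, then $W(x)-W(0)=O(\|x\|^{\mu(A)})$. Moreover, $\mu(A)$ is even and is attained by a form.*
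3. *If $r_j(x)=0$ for all $j\in T$, then $V(x+z)-V(x)=O(\|z\|^{\mu(A_T)})$ as $z\to0$ in $\mathbb R^T$.*
4. *If all off-diagonal entries of $A$ are nonzero, then every nonconstant form that is a certificate is positive definite, and $\mu(A)\ge\mu(A_T)$ for every $T$.*

See Appendix A for the proof.

## 3 Certificates for affine ODE models under contraction

**Theorem 1 (Existence).** *Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|\le\gamma$ with $\gamma\in(0,1)$, and set*

$$\Lambda=2\Big\lceil \frac{100}{1-\gamma}\ln\frac2{1-\gamma}\Big\rceil .$$

*Then $A$ has a strict certificate that is a positive definite form of degree $\Lambda^n$.*

See Appendix C for the proof. Along the $i$th coordinate, $r_i$ is affine and increasing. Hence $V$ has a unique minimizer on each such line, namely the solution of $r_i=0$. Gauss–Seidel iteration, in any order, is therefore exact coordinate descent on $V$. By compactness and homogeneity, $\dot V\le-c\,(\min_i d_i)V$ along (1), where $c>0$ does not depend on $D$. This remains true when $D$ varies with time or state.

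Positive diagonal changes of variables preserve (3). Theorem 1 thus extends to all $A$ for which the entrywise absolute value $|A|$ has spectral radius below one. This is the Chazan–Miranker condition for convergence of totally asynchronous linear iteration [6].

For weak coupling, the base of the exponential can be reduced to two.

**Theorem 2 (Small contraction factor).** *For every $n$ there is $\gamma_n>0$ such that every $A\in\mathbb R^{n\times n}$ with $\|A\|\le\gamma_n$ has a strict certificate that is a form of degree $2^n$.*

See Appendix D for the proof.

## 4 ODE model of TD learning

Let $A=\gamma P$ for a stochastic matrix $P$. If $P$ is reversible with respect to a positive distribution $\nu$, then $V(x)=x^\top\operatorname{diag}(\nu)(I-A)x$ has $\partial_iV=2\nu_ir_i$, so $\mu(A)=2$. Generic chains behave very differently.

**Theorem 3 (Exponential degree).** *Let $n\ge2$. Suppose that $A$ has positive entries, $\|A\|<1$, and*

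$$A_{ij}A_{jk}A_{ki}\ne A_{ik}A_{kj}A_{ji}\qquad\text{for all distinct }i,j,k. \tag{4}$$

*Then $\mu(A)\ge2^{n-1}$.*

See Appendix E for the proof. The hypotheses hold for almost every stochastic $P$, for all $\gamma\in(0,1)$ at once. By Theorem 2, the bound is sharp up to a factor of two when $\gamma$ is small.

The obstruction is not specific to polynomials. By Lemma 1, every $C^\infty$ certificate for such a chain, even a local one, has all derivatives of orders $1,\dots,2^{n-1}-1$ equal to zero at the value function.

The base of the exponential must also grow as $\gamma\to1$.

**Theorem 4 (Worst-case degree).** *Let $\mu^*(n,\gamma)$ be the maximum of $\mu(\gamma P)$ over all $n\times n$ stochastic matrices $P$. For $n\ge3$ and $\gamma\in(0,1)$,*

$$\max\Big\{2^{n-1},\ \big(19(1-\gamma)\big)^{-\lfloor n/3\rfloor/2}\Big\}\le\mu^*(n,\gamma)\le\Lambda^n .$$

*In particular, $\ln\mu^*(n,\gamma)=\Theta\big(n\ln\frac2{1-\gamma}\big)$ with absolute constants.*

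See Appendix F for the proof.

## 5 Q-learning and its smooth variants

**Theorem 5 (Nonexistence for control).** *Let $F$ be any of the four operators in (2), for any finite MDP with $|\mathcal A|\ge2$. Then every polynomial sampling-free certificate is constant.*

See Appendix G for the proof. The dependence on $D$ in [12] therefore cannot be removed by any choice of coefficients or degree. Together with Theorem 1, this shows that a nonconstant polynomial certificate exists exactly when $|\mathcal A|=1$.

Theorem 5 is a global statement. For the max operator with a unique optimal action in each state, $F$ is affine near its fixed point, and Theorem 1 gives a certificate in that neighborhood.

## Conclusion

Every affine $\infty$-norm contraction has one polynomial that certifies stability for all sampling distributions. For policy evaluation, the required degree is generically exponential in the number of states, and for control no degree suffices. We have not determined the constant in the exponent of Theorem 4, or whether the certificate can always be chosen convex.

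---

# Appendix

## A Proof of Lemma 1

*Item 1.* Solutions of $\dot x=-r(x)$ tend to zero and $V$ does not increase along them, so $V\ge V(0)$. Since $r_i$ changes sign across $\{r_i=0\}$, (3) and continuity give $\partial_iV=0$ there.

*Item 2.* If all Taylor coefficients of $W-W(0)$ vanish, the estimate is immediate. Otherwise let $W_j$ be its first nonzero Taylor form, of degree $j\ge1$. Then

$$(r_i\partial_iW_j)(x)=\lim_{t\downarrow0}t^{-j}(r_i\partial_iW)(tx)\ge0 .$$

Thus $W_j$ is a certificate and $j\ge\mu(A)$. Applying this to a polynomial certificate of least degree shows that $\mu(A)$ is attained by a form. That form is nonnegative by item 1, so its degree is even.

*Item 3.* We have $r_T(x+z)=(I-A_T)z$, so $z\mapsto V(x+z)$ is a certificate for $A_T$. Apply item 2.

*Item 4.* Suppose that a nonconstant form $V$ is a certificate and vanishes at some $x\neq0$. Choose $i$ with $r_i(x)\ne0$, and move $x_i$ slightly in the direction of $-r_i(x)$. Since $V\ge0$ and $V$ does not increase, it vanishes at the new point $y$. All residuals at $y$ are nonzero, because $A_{ji}\neq0$ for $j\ne i$.

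The signs of the residuals are constant near $y$. Moving the coordinates one after another shows that $V$ vanishes at $y-\sum_jt_j\operatorname{sgn}(r_j(y))e_j$ for all small $t_j\ge0$. These points fill a box, so $V\equiv0$, a contradiction.

Finally, the restriction of a positive definite certificate to $\mathbb R^T$ is a nonconstant certificate for $A_T$. ∎

## B Supporting lemmas

Fix positive integers $K_1,K_2,\dots$ with $K_{s+1}\ge2K_s$, and put $K_0=0$. For nonempty $U\subseteq[n]$, let $I_U$ be the polynomial ideal generated by the monomials of degree $K_{|U|}$ in $(r_j)_{j\in U}$. Lemma 1 requires certificates to be flat where several residuals vanish, and we will arrange that $r_i\partial_iV\in I_U$ whenever $i\in U$. Lemma 2 produces such polynomials, and Lemma 3 turns membership in the ideals into a pointwise bound.

### B.1 A particle system

Fix $T\subseteq[n]$. A *configuration* $m\in\mathbb Z_{\ge0}^n$ places $m_j$ particles at site $j$. Write $m(U)=\sum_{j\in U}m_j$, and call a nonempty set $U\subseteq T$ *light* if $m(U)<K_{|U|}$.

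A union of two light sets is light. This is clear if they are nested. Otherwise the union is larger than each of them, and $K_{s+1}\ge2K_s$ applies. Hence the union $S(m)$ of all light sets is light or empty.

A particle is *active* if its site lies in $S(m)$, and $m$ is *stable* if no particle is active. In a *legal move*, an active particle jumps from its site $i$ to any $j\in[n]$, possibly $j=i$, with weight $A_{ji}$. Such a move does not increase the number of particles in $S(m)$, so that set stays light. Therefore

$$S(m)\subseteq S(m')\qquad\text{for every legal move }m\to m'. \tag{5}$$

Label the particles. A *history* from $m$ is a tuple of finite paths, one for each particle, whose steps can be interleaved into a sequence of legal moves ending in a stable configuration. Each tuple is counted once, however many interleavings it has. Its weight is the product of the weights of its steps. Given a function $b$ on stable configurations, define

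$$c(m)=\sum_{\text{histories from }m}(\text{weight})\cdot b(\text{final configuration}).$$

The paths from $i$ to $j$ have total absolute weight $[(I-|A|)^{-1}]_{ji}$. Thus, for $\|A\|<1$, this sum is an absolutely convergent power series in the entries of $A$.

**Lemma 2 (Exchange property).** *If $m_i\ge1$ and $i$ belongs to a light set, then*

$$c(m)=\sum_{j=1}^nA_{ji}\,c(m-e_i+e_j).$$

*Proof.* Fix a particle $a$ at site $i$, a history, and a legal interleaving. By (5), $a$ remains active until it moves. It must move, since the final configuration is stable.

Suppose that a move of another particle immediately precedes the first move of $a$. Both particles are active before this pair of moves. By (5), the two moves are also legal in the opposite order, and they lead to the same configuration. Repeating this exchange brings the first move of $a$ to the front.

Deleting that move gives a bijection between histories from $m$ and pairs consisting of a site $j$ and a history from the configuration in which $a$ has moved to $j$. The deleted step has weight $A_{ji}$. ∎

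### B.2 A Schwarz-type estimate

For $r\in\mathbb R^n$ and $i\in[n]$, order the indices as $\sigma(1)=i,\sigma(2),\dots,\sigma(n)$ so that $\rho_s=\max\{|r_{\sigma(s)}|,|r_i|\}$ is nondecreasing in $s$. Put $U_s=\{\sigma(1),\dots,\sigma(s)\}$ and

$$\omega_i(r)=\prod_{s=1}^{n}\rho_s^{K_s-K_{s-1}},\qquad \bar\omega_i(r)=\prod_{s=1}^{n-1}\rho_s^{K_s-K_{s-1}}.$$

The weight $\omega_i$ is homogeneous of degree $K_n$, and it is positive exactly when $r_i\ne0$. From now on, let

$$\delta=\frac{1-\gamma}2\le\frac12,\qquad \tau=\frac{\delta^2}8\ge\delta^5 .$$

**Lemma 3.** *Let $x\in\mathbb R^n$ satisfy $\|x\|=1$ and $r_i(x)\neq0$. Let $f$ be a polynomial with $|f|\le\eta$ on $\Omega=\{x'\in\mathbb C^n:\|x'-x\|\le\delta/8\}$. Suppose that $f\in I_U$ whenever $i\in U\subseteq\{j:|r_j(x)|<\tau\}$. Then*

$$|f(x)|\le\eta\,\tau^{-K_{n-1}}\,\bar\omega_i(r(x)).$$

*Proof.* Write $r=r(x)$, and let $l$ be the number of indices $s$ with $\rho_s<\tau$. Since $\|r\|\ge2\delta>\tau$, we have $l\le n-1$. For $\zeta$ in the closed unit polydisc of $\mathbb C^l$, set

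$$r_{\sigma(s)}(\zeta)=r_{\sigma(s)}\,\frac{\tau}{\rho_s}\,\zeta_s\zeta_{s+1}\cdots\zeta_l\qquad(s\le l),$$

and leave the other residuals unchanged. Then $\|r(\zeta)-r\|\le2\tau$. Since $\|(I-A)^{-1}\|\le1/(2\delta)$, the point $x(\zeta)=(I-A)^{-1}r(\zeta)$ lies in $\Omega$.

The variable $\zeta_s$ divides $r_j(\zeta)$ for every $j\in U_s$. Hence $\prod_{s\le l}\zeta_s^{K_s}$ divides $f(x(\zeta))$. By the maximum principle, the quotient is bounded by $\eta$ on the polydisc.

Take $\zeta_s=\rho_s/\rho_{s+1}$ for $s<l$ and $\zeta_l=\rho_l/\tau$. Then $x(\zeta)=x$, and

$$|f(x)|\le\eta\prod_{s\le l}(\rho_s/\tau)^{K_s-K_{s-1}}\le\eta\prod_{s\le n-1}(\rho_s/\tau)^{K_s-K_{s-1}} .$$

The same display holds for $l=0$, with an empty first product. ∎

## C Proof of Theorem 1

Take $K_s=\Lambda^s$ for $s\ge1$. Note that $\Lambda\ge140$, $\Lambda$ is even, and

$$\Lambda-1\ge96\,\delta^{-1}\ln\delta^{-1}. \tag{6}$$

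For a form $f$, let $\|f\|_{\mathbb D}$ be its maximum modulus on the complex unit polydisc. Bernstein's inequality for the disc gives $\|\partial_if\|_{\mathbb D}\le(\deg f)\|f\|_{\mathbb D}$. Also, $\|r_i\|_{\mathbb D}\le2$.

**Strengthened statement.** *Every $A\in\mathbb R^{n\times n}$ with $\|A\|\le\gamma$ admits a form $V$ of degree $K_n$ such that:*

- *(a) $\|V\|_{\mathbb D}\le1$;*
- *(b) $r_i\partial_iV\in I_U$ whenever $i\in U\subseteq[n]$;*
- *(c) $r_i\partial_iV\ge4^{-K_n}\omega_i(r)$ on $\mathbb R^n$ for every $i$.*

Property (c) makes $V$ a strict certificate. It then decreases strictly to zero along the nonzero solutions of $\dot x=-r$, so it is positive definite.

We use induction on $n$. For $n=1$, we have $r=\theta x$ with $0<\theta<2$, and $V=x^\Lambda$ satisfies $rV'=\Lambda\theta^{1-\Lambda}r^\Lambda$. This gives (a)–(c).

Now let $n\ge2$, and write

$$K=K_{n-1},\qquad N=K_n=\Lambda K,\qquad M=N-K .$$

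These integers are even. By (6), and because $n\le K$ and $140\le\Lambda\le K$,

$$e^{-\delta M/4}\le\delta^{24K},\qquad 16nN\le16K^3\le2^K\le\delta^{-K}. \tag{7}$$

The main step replaces $x_k^M$ by a nearby form with the required divisibility.

**Lemma 4 (Corrected powers).** *For each $k\in[n]$ there is a form $\phi_k$ of degree $M$ such that:*

1. *$r_k^{K+1}$ divides $\phi_k$;*
2. *$r_i\partial_i\phi_k\in I_U$ whenever $i\in U\subseteq[n]\setminus\{k\}$;*
3. *$\|\phi_k-x_k^M\|_{\mathbb D}\le\delta^{-13K}e^{-\delta M/2}\le 1$.*

*Proof.* Use the particle system with $T=[n]\setminus\{k\}$. Let $b=1$ if all particles are at $k$, and $b=0$ otherwise. Particles at $k$ neither move nor affect the others, so we regard $c$ as a function of $m\in\mathbb Z_{\ge0}^T$. With $g_j=[(I-|A|)^{-1}]_{kj}$, we have

$$c(0)=1,\qquad |c(m)|\le\prod_{j\in T}g_j^{m_j},\qquad\sum_jg_j\le\frac1{2\delta}. \tag{8}$$

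We also claim that $c(m)=0$ when $|m|:=m(T)\ge2K$. In a contributing history, every particle starting in $T$ moves. By (5), the sets $S(\cdot)$ form an increasing chain along a legal interleaving. All particles that move while this set equals a given $S$ were in $S$ when that period began, and there are fewer than $K_{|S|}$ of them. Thus $|m|\le K_1+\dots+K_{n-1}<2K$, as claimed.

Split the binomial expansion of $\xi^M$ as $\xi^M=p(\xi,u)+q(\xi,u)$, where

$$q(\xi,u)=\sum_{l<3K}\binom Ml u^l(\xi-u)^{M-l}.$$

Then $u^{3K}$ divides $p$. In multi-index notation, define

$$\phi_k=\sum_{m\in\mathbb Z_{\ge0}^T}\frac{c(m)}{m!}\,r_T^m\,(\partial_u^{|m|}p)(x_k,r_k).$$

Only terms with $|m|\le2K-1$ occur, which proves item 1.

For $i\in T$, we have $\partial_ix_k=0$ and $\partial_ir_j=\mathbf 1_{\{j=i\}}-A_{ji}$. Therefore

$$r_i\partial_i\phi_k=\sum_m\frac{r_T^{m+e_i}}{m!}\Big[c(m+e_i)-\sum_{j\in T}A_{ji}c(m+e_j)-A_{ki}c(m)\Big](\partial_u^{|m|+1}p)(x_k,r_k).$$

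Let $i\in U\subseteq T$. If $U$ is light for $m+e_i$, the bracket vanishes by Lemma 2. Otherwise $r_T^{m+e_i}\in I_U$. This proves item 2.

For item 3, suppose that $|\xi|\le1$ and $|\xi-u|\le1-\delta$. Then $|u|\le2$, and

$$|q(\xi,u)|\le(4/\delta)^{3K}\sum_{l=0}^M\binom Ml(\delta/2)^l(1-\delta)^{M-l}\le\delta^{-9K}e^{-\delta M/2}.$$

On the unit polydisc, $|x_k-r_k|=|(Ax)_k|\le1-2\delta$. Cauchy's estimate on a disc of radius $\delta$ gives

$$|(\partial_u^jq)(x_k,r_k)|\le j!\,\delta^{-j}\,\delta^{-9K}e^{-\delta M/2}.$$

By (8) and $\|r\|\le2$, we also have $\sum_{|m|=j}|c(m)r_T^m|/m!\le\delta^{-j}/j!$.

Since $c(0)=1$, the form $x_k^M-\phi_k$ is the sum defining $\phi_k$ with $q$ in place of $p$. Item 3 now follows from $\sum_{j<2K}\delta^{-2j}\le\delta^{-4K}$ and (7). ∎

*Proof of the strengthened statement.*

**Construction.** Fix $k$, and let $T=[n]\setminus\{k\}$. Put

$$z=(I-A_T)^{-1}r_T=x_T-x_kv,\qquad\text{where } v=A_Tv+(A_{jk})_{j\in T}.$$

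Since $\|v\|\le\gamma\max\{\|v\|,1\}$, we have $\|v\|\le\gamma$ and $\|z\|\le2\|x\|$. Let $V_k(x)$ be the form given by the induction hypothesis for $A_T$, evaluated at $z$.

The residual of $z$ for $A_T$ is $r_T$, and $\partial_i$ acts on $V_k$ as $\partial/\partial z_i$ for $i\in T$. Hence, for $i\in U\subseteq T$,

$$\|V_k\|_{\mathbb D}\le2^K,\qquad r_i\partial_iV_k\in I_U,\qquad r_i\partial_iV_k\ge4^{-K}\omega_i(r_T)\ge4^{-K}\bar\omega_i(r). \tag{9}$$

The last inequality holds because deleting an entry from a list cannot decrease its $s$th smallest entry. Define

$$\psi_k=x_k^K+8^{-K}V_k,\qquad \widetilde V=\sum_{k=1}^n\phi_k\psi_k,\qquad V=\frac{\widetilde V}{4n}.$$

Both $\|\phi_k\|_{\mathbb D}$ and $\|\psi_k\|_{\mathbb D}$ are at most $2$, so (a) holds.

**Divisibility.** For every $k$ and every $U\ni i$,

$$r_i\partial_i(\phi_k\psi_k)\in I_U. \tag{10}$$

If $k\notin U$, this follows from the product rule, Lemma 4, and (9). If $k\in U\neq[n]$, the left side is divisible by $r_k^K$, and $K\ge K_{|U|}$. If $U=[n]$, it holds because every form of degree $N$ lies in $I_{[n]}$. This proves (b).

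For (c), it suffices to consider real $x$ with $\|x\|=1$ and $r_i(x)\ne0$. Call $k$ *large* if $|x_k|>1-\delta$. For large $k$, we have $r_k\operatorname{sgn}(x_k)\ge|x_k|-\gamma>\delta$. Decompose

$$r_i\partial_i\widetilde V=\sum_{k\text{ large}}r_i\partial_i(x_k^M\psi_k)+\sum_{k=1}^nE_k,$$

where $E_k=r_i\partial_i\big((\phi_k-x_k^M)\psi_k\big)$ for large $k$, and $E_k=r_i\partial_i(\phi_k\psi_k)$ otherwise.

**Main terms.** For large $k\ne i$, (9) gives

$$r_i\partial_i(x_k^M\psi_k)\ge32^{-K}x_k^M\bar\omega_i .$$

If $i$ is large, then $|x_i|\ge1/2$, and

$$
\begin{aligned}
r_i\partial_i(x_i^M\psi_i)&=\frac{r_i}{x_i}\,x_i^M\Big[Nx_i^K+8^{-K}\big(MV_i+x_i\partial_iV_i\big)\Big]\\
&\ge\delta N\,(2^{-K}-4^{-K})\,x_i^M\ \ge\ 2^{-K}x_i^M\ \ge\ 32^{-K}x_i^M\bar\omega_i .
\end{aligned}
$$

Here we used $\delta N\ge2$ and $\bar\omega_i\le2^K$. Some coordinate has $|x_k|=1$, so the main terms sum to at least $32^{-K}\bar\omega_i$.

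**Error terms.** On the set $\Omega$ of Lemma 3, Lemma 4 and $N\le2M$ give

$$\big|r_i\partial_i\big((\phi_k-x_k^M)\psi_k\big)\big|\le4N\delta^{-13K}e^{-\delta M/2}(1+\delta/8)^N\le4N\delta^{-13K}e^{-\delta M/4}.$$

The form $r_i\partial_i(x_k^M\psi_k)$ is $x_k^{M-1}$ times a form of degree $K+1$ and norm at most $4N$. If $k$ is not large, its modulus on $\Omega$ is therefore at most

$$4N(1-7\delta/8)^{M-1}(1+\delta/8)^{K+1}\le4Ne^{-\delta M/4}.$$

By (7), it follows that $|E_k|\le8N\delta^{11K}$ on $\Omega$ for every $k$.

Each $E_k$ also satisfies the ideal hypothesis of Lemma 3. If $k$ is not large, this is (10). If $k$ is large, then $|r_k(x)|>\tau$, so the relevant sets $U$ omit $k$, and Lemma 4 and (9) apply. Lemma 3 and (7) now yield

$$\sum_k|E_k(x)|\le8nN\delta^{6K}\bar\omega_i\le\tfrac12\delta^{5K}\bar\omega_i\le\tfrac12\,32^{-K}\bar\omega_i .$$

Finally, $\omega_i\le2^M\bar\omega_i$ because $\|r\|\le2$. Since $8n\,16^K\le2^N$,

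$$r_i\partial_iV\ge\frac{32^{-K}2^{-M}}{8n}\,\omega_i\ge4^{-N}\omega_i .$$

This proves (c) and completes the induction. ∎

## D Proof of Theorem 2

Use the particle system with $T=[n]$, $K_s=2^s$ for $s\ge1$, and $2^n$ particles. For stable $m$, set $b(m)=m!$ if every $m_j$ is even, and $b(m)=0$ otherwise. Let $V=\sum_{|m|=2^n}c(m)r^m/m!$. Then

$$r_i\partial_iV=\sum_{|m|=2^n,\ m_i\ge1}\frac{m_i\,r^m}{m!}\Big[c(m)-\sum_jA_{ji}c(m-e_i+e_j)\Big]. \tag{11}$$

Assume that $r_i\ne0$. By Lemma 2, a nonzero term in (11) has $m(U)\ge K_{|U|}$ for all $U\ni i$. In the notation of Appendix B.2, such a monomial satisfies

$$|r^m|\le\rho_n^{K_n}\prod_{s<n}(\rho_s/\rho_{s+1})^{m(U_s)}\le\omega_i(r). \tag{12}$$

At $A=0$, the right side of (11) is $\sum m_ir^m$, summed over stable configurations with even entries. We show that $\omega_i(r)$ is one of these monomials. Let $s$ be the number of indices $j$ with $|r_j|\le|r_i|$. Then $\omega_i(r)=r^m$, where $m_i=2^s$, the other $s-1$ of these sites are empty, and the remaining entries are $2^s,2^{s+1},\dots,2^{n-1}$.

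Let $U$ contain an occupied site. If $|U|\le s$, then $m(U)\ge2^s\ge2^{|U|}$. Otherwise $U$ contains at least $|U|-s+1$ occupied sites, and

$$m(U)\ge2^s+\big(2^s+\dots+2^{|U|-1}\big)=2^{|U|}.$$

So $m$ is stable, and $r_i\partial_iV\ge\omega_i$ at $A=0$.

The finitely many coefficients in (11) are continuous in $A$. By (12), $r_i\partial_iV\ge\omega_i/2$ for all $r$ and $i$ once $\|A\|$ is small enough. ∎

## E Proof of Theorem 3

**Lemma 5 (Doubling).** *Let $n\ge2$, and let $A$ have positive entries and $\|A\|<1$. Put $K=\min_k\mu(A_{[n]\setminus\{k\}})$. If $\mu(A)<2K$, then there are $\nu_1,\dots,\nu_n>0$ with $\nu_kA_{kl}=\nu_lA_{lk}$ for all $k,l$.*

*Proof.* By Lemma 1, there is a positive definite form $V$ of even degree $N=\mu(A)$ that is a certificate. The matrix $G=(I-A)^{-1}$ has positive entries. Its $k$th column $G_k$ has residual $e_k$, so item 3 of Lemma 1 applies at $G_k$ with $T=[n]\setminus\{k\}$.

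For $l\neq k$, the vector $(G_k+tG_l)/(1+tG_{kl}/G_{kk})$ has the same $k$th coordinate as $G_k$ and differs from it by $O(t)$. By homogeneity,

$$V(G_k+tG_l)=V(G_k)\,(1+tG_{kl}/G_{kk})^N+O(t^K).$$

Since $N/2<K$, the coefficient of $s^{N/2}t^{N/2}$ in the binary form $V(sG_k+tG_l)$ equals

$$\binom N{N/2}V(G_k)\,(G_{kl}/G_{kk})^{N/2}.$$

Exchanging $k$ and $l$ gives a second expression for the same coefficient. With $\nu_k=V(G_k)^{2/N}/G_{kk}>0$, we obtain $\nu_kG_{kl}=\nu_lG_{lk}$.

Let $\Delta=\operatorname{diag}(\nu)$. Then $\Delta G$ is symmetric, and so is $\Delta(\Delta G)^{-1}\Delta=\Delta(I-A)$. ∎

*Proof of Theorem 3.* For $n=2$, the claim holds because $\mu(A)$ is positive and even. For $n\ge3$, the hypotheses pass to principal submatrices, so $K\ge2^{n-2}$ by induction. The conclusion of Lemma 5 would make the two sides of (4) equal. Hence $\mu(A)\ge2K\ge2^{n-1}$. ∎

## F Proof of Theorem 4

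Theorems 1 and 3 give the upper bound and the first lower bound. For the second, let $C(x_1,x_2,x_3)=(x_2,x_3,x_1)$. Choose $\beta\in(0,\gamma)$, put $\eta=(\gamma-\beta)/n$, and set

$$A=\beta\,(C\oplus\dots\oplus C\oplus I)+\eta\,\mathbf 1\mathbf 1^\top .$$

There are $\lfloor n/3\rfloor$ copies of $C$, and the identity block covers the remaining states. The matrix $A/\gamma$ is positive and stochastic. Let $B_m$ be the leading $3m\times3m$ submatrix of $A$, with the convention $\mu(B_0)=1$.

**Lemma 6.** *For $1\le m\le\lfloor n/3\rfloor$, we have $\mu(B_m)\ge\mu(B_{m-1})/(e\arccos\beta)$.*

*Proof.* Let $V$ be a positive definite form of degree $N=\mu(B_m)$ that is a certificate for $B_m$. The cyclic shift of the first three coordinates commutes with $B_m$. By averaging, we may assume that $V$ is invariant under it.

Set $\kappa=\eta/(1-\beta-(3m-3)\eta)\in(0,1/3)$, and consider the line

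$$x(t)=(t,-1,1,\kappa t,\dots,\kappa t).$$

On it, $\eta\mathbf 1^\top x(t)=(1-\beta)\kappa t$. Hence $r_j=0$ for $j>3$, and $r_1=(1-(1-\beta)\kappa)t+\beta$. The zero $t_0$ of $r_1$ lies in $(-1,-\beta)$.

Let $f(t)=V(x(t))-V(x(t_0))$. By item 1 of Lemma 1, $f'(t)=\partial_1V(x(t))$, so $(t-t_0)f'(t)\ge0$. The vector $-x(-1)$ is obtained from $x(1)$ by cyclically shifting the first three coordinates, so $f(-1)=f(1)$. Thus $0\le f\le f(-1)$ on $[-1,1]$. Positive definiteness of $V$ makes $f$ nonconstant, and therefore $f(-1)>0$.

Apply items 3 and 4 of Lemma 1 with $T=\{1\}\cup\{4,\dots,3m\}$. They show that $f$ vanishes at $t_0$ to order at least $K=\mu(B_{m-1})$.

The trigonometric polynomial $g(\theta)=f(-\cos\theta)$ has degree at most $N$ and maximum modulus $g(0)>0$. It vanishes to order at least $K$ at $\theta_0=\arccos(-t_0)<\arccos\beta$. Bernstein's inequality gives $\max|g^{(K)}|\le N^Kg(0)$. By Taylor's theorem,

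$$g(0)\le\frac{(N\theta_0)^K}{K!}\,g(0).$$

Hence $N\theta_0\ge(K!)^{1/K}\ge K/e$. ∎

*Proof of Theorem 4.* We have $\arccos\beta\le\frac\pi2\sqrt{1-\beta}$ and $(e\pi/2)^2<19$. For $\beta$ close enough to $\gamma$, this gives $e\arccos\beta\le\sqrt{19(1-\gamma)}$. Lemma 6 and item 4 of Lemma 1 then yield

$$\mu(A)\ge\mu(B_{\lfloor n/3\rfloor})\ge\big(19(1-\gamma)\big)^{-\lfloor n/3\rfloor/2}.$$

For the order of $\ln\mu^*$, use the first lower bound when $1/(1-\gamma)\le19^2$ and the second otherwise, together with $\ln\Lambda=O\big(\ln\frac2{1-\gamma}\big)$. ∎

## G Proof of Theorem 5

Suppose that $V$ is a polynomial certificate with $\partial_iV\not\equiv0$ for some $i=(s,a)$. Let $q$ be the top-degree form of $\partial_iV$.

For a deterministic policy $\pi$, define

$$\ell_\pi(Q)=Q(s,a)-\gamma\sum_{s'}P(s'\mid s,a)\,Q(s',\pi(s')).$$

Since $h-\max$ is bounded, $r_i(tQ)/t\to\min_\pi\ell_\pi(Q)$ as $t\to\infty$. Rescaling (3) therefore gives $q\cdot\min_\pi\ell_\pi\ge0$. Thus $q\ge0$ in the interior of the polyhedral cone $\mathcal C=\bigcap_\pi\{\ell_\pi\ge0\}$, and $q\le0$ outside $\mathcal C$.

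Every policy has $\ell_\pi(\mathbf 1)=1-\gamma>0$. So $\mathcal C$ has nonempty interior, and distinct forms $\ell_\pi$ are not proportional. At least two of these forms are distinct, because $|\mathcal A|\ge2$.

Choose a facet of $\mathcal C$, contained in a hyperplane $L=\{\ell_\pi=0\}$. Write $q=\ell_\pi^{\,j}q_0$ with $j\ge0$ and $q_0$ not identically zero on $L$. Near a relative interior point of the facet with $q_0\ne0$, the form $q$ takes opposite signs on the two sides of $L$. Hence $j$ is odd.

Another form $\ell_{\pi'}$ is negative on an open half of $L$. Near a point of that half with $q_0\neq0$, we have $q\le0$ on both sides of $L$. Hence $j$ is even, a contradiction.

All partial derivatives of $V$ therefore vanish, and $V$ is constant. ∎
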